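\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim}{Geodesic--bisector claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\D}[2]{D_F(#1\,\|\,#2)}

\title{On the Geodesic--Bisector Characterization\\ of Symmetrized Bregman Centroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Nielsen and Nock (2007) states that the symmetrized Bregman centroid is unique, and that it is the point where the geodesic between the two sided centroids meets their mixed-type bisector.
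This statement has no proof at full strength, because it is false: each of its three assertions fails on an example that can be checked by hand.
We give short proofs of what can be kept.
The reduction to the two sided centroids is a one-line identity.
The centroid exists for every generator of Legendre type, is unique for almost every input, and satisfies a tangency condition when the generator is smooth.
Among $C^4$ generators with positive definite Hessian, we determine exactly those for which the original statement is true: up to affine changes, they are quadratic, except for at most one coordinate carrying the Burg entropy.
For multinomial and normal distributions, uniqueness always holds but the geodesic description fails.
\end{abstract}

\section{Introduction}

Clustering a collection of histograms, spectra or Gaussian models requires a representative for each cluster.
The usual choice is a point of least average dissimilarity to the members, and the usual dissimilarities for such data are Bregman divergences~\cite{Banerjee}.
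These are asymmetric, so one may average in either order or in both.

Let $F$ be a differentiable, strictly convex function on an open convex set $\X\subseteq\R^d$, and write $x^*=\nabla F(x)$.
The Bregman divergence and its symmetrization are
\[
\D{p}{q}=F(p)-F(q)-\ip{p-q}{q^*},\qquad
J(p,q)=\D{p}{q}+\D{q}{p}=\ip{p-q}{p^*-q^*}.
\]
Both are positive for $p\ne q$, and $\nabla F$ is continuous and injective.
We assume that $\nabla F(\X)$ is convex, so that the objects below are defined.
This is automatic when $F$ is of \emph{Legendre type}, that is, when $|x^*|\to\infty$ as $x$ tends to a boundary point of $\X$ \cite[Theorem~26.5]{Rockafellar}.

Given $\PP=\{p_1,\dots,p_n\}\subset\X$, define points $a,b\in\X$ and a function $A$ by
\[
a=\frac1n\sum_i p_i,\qquad b^*=\frac1n\sum_i p_i^*,\qquad A(q)=\frac1n\sum_i J(p_i,q).
\]
The points $a$ and $b$ are the \emph{sided centroids}, denoted $c_R^F$ and $c_L^F$ in~\cite{NN07}.
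A \emph{symmetrized centroid} is a minimizer of $A$ on $\X$.
The \emph{geodesic} from $a$ to $b$ and the \emph{mixed-type bisector} are
\[
\Gamma=\{q : q^*=(1-\lambda)a^*+\lambda b^*,\ 0\le\lambda\le1\},\qquad
M=\{q : \D{a}{q}=\D{q}{b}\}.
\]
The main theorem of Nielsen and Nock is the following assertion.

\begin{claim}[{\cite[Theorem~3.2]{NN07}}]
The symmetrized centroid $c$ is the unique minimizer of $\D{a}{q}+\D{q}{b}$, and $\Gamma\cap M=\{c\}$.
\end{claim}

\noindent
\textbf{The claim is false in general, so this paper does not prove it as stated.}
We refute it, prove a corrected theorem, and prove the original claim for exactly those smooth generators that satisfy it.

\subsection{Related work, contributions and outline}

The reduction of $A$ to two divergences is correct.
It is due to Veldhuis~\cite{Veldhuis} for relative entropy and to Nielsen and Nock~\cite{NN07} in general, and Nielsen~\cite{Nielsen25} rederives it by a Bregman projection in dimension $2d$.
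Uniqueness and the geometric characterization are announced again in the journal version~\cite{NN09}.
Exact centroids are known for the log-det divergence (Moakher and Batchelor~\cite{MB}) and for extended relative entropy (Nielsen~\cite{Nielsen13}).
Our first two counterexamples amount to testing the claim against these known solutions.

The inner-product form of the objective and its critical-point equation are not new; see~\cite{Nielsen24,Nielsen25}.
The same optimization problem defines the Fitzpatrick function~\cite{Fitzpatrick} of $\nabla F$, and equation~\eqref{eq:tangent} below appears in that setting in Rakotomandimby et al.~\cite[Proposition~2]{RCDB}.
We know of no earlier explicit refutation of the claim, and no earlier statement of Theorem~\ref{thm:correct}(ii) or Theorem~\ref{thm:class}.

\begin{itemize}
\item Section~\ref{sec:sided} recovers both sided centroids from one identity, without convex conjugates.
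\item Section~\ref{sec:sym} gives the reduction, the counterexamples, the corrected characterization (Theorem~\ref{thm:correct}) and the generators for which the claim holds (Theorem~\ref{thm:class}).
\item Section~\ref{sec:app} treats the two applications considered in~\cite{NN07}.
Appendix~\ref{app} shows that searching $\Gamma$ does not even give a constant-factor approximation.
\end{itemize}
No result of~\cite{NN07} is used in the proofs.

\section{The sided centroids}\label{sec:sided}

Expanding the definition of $D_F$ gives the three-point identity of Chen and Teboulle~\cite{CT}:
\begin{equation}\label{eq:three}
\D{x}{y}+\D{y}{z}-\D{x}{z}=\ip{y-x}{y^*-z^*}.
\end{equation}

\begin{theorem}[\cite{Banerjee,NN07}]
The unique minimizer of $\sum_i\D{p_i}{q}$ is $a$, and the unique minimizer of $\sum_i\D{q}{p_i}$ is $b$.
\end{theorem}

\begin{proof}
Sum \eqref{eq:three} over the triples $(p_i,a,q)$, and then over the triples $(q,b,p_i)$.
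In both cases the right-hand sides add up to zero, so
\[
\sum_i\D{p_i}{q}=\sum_i\D{p_i}{a}+n\D{a}{q},\qquad
\sum_i\D{q}{p_i}=\sum_i\D{b}{p_i}+n\D{q}{b}.
\]
The last terms are positive except at $q=a$ and $q=b$ respectively.
\end{proof}

\section{The symmetrized centroid}\label{sec:sym}

\subsection{Reducing the optimization problem}

\begin{lemma}\label{lem:reduce}
Let $E(q)=\ip{q-a}{q^*-b^*}$. Then
\[
A(q)-A(a)=E(q)=\D{a}{q}+\D{q}{b}-\D{a}{b}.
\]
Hence $A$, $E$ and $q\mapsto\D{a}{q}+\D{q}{b}$ have the same minimizers.
\end{lemma}

\begin{proof}
Both $A(q)$ and $E(q)$ equal $\ip{q}{q^*}-\ip{a}{q^*}-\ip{q}{b^*}$ plus a constant, and $E(a)=0$.
The second equality is \eqref{eq:three}.
\end{proof}

\subsection{Three counterexamples}

The generators below are analytic and of Legendre type, with positive definite Hessian.
Subtracting a tangent affine function makes them nonnegative, as in the definition used in~\cite{NN07}, and changes none of $a,b,A,\Gamma,M$.

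\begin{example}[The centroid is off the geodesic]\label{ex:geo}
For $F(x)=-\sum_j\log x_j$ on the positive orthant,
\begin{equation}\label{eq:burg}
A(q)=\sum_j\Big(\frac{a_j}{q_j}+\frac{q_j}{b_j}-2\Big),
\end{equation}
so the unique centroid has coordinates $c_j=\sqrt{a_jb_j}$.
Take $\PP=\{(1,1),(4,9)\}$.
Then $a=(\frac52,5)$, $b=(\frac85,\frac95)$ and $c=(2,3)$.
Membership of $c$ in $\Gamma$ would require
\[
\tfrac12=(1-\lambda)\tfrac25+\lambda\tfrac58
\qquad\text{and}\qquad
\tfrac13=(1-\lambda)\tfrac15+\lambda\tfrac59.
\]
The first equation gives $\lambda=\frac49$ and the second gives $\lambda=\frac38$, so $c\notin\Gamma$.
Nor is $c$ on the straight segment from $a$ to $b$, where the two parameters would be $\frac59$ and $\frac58$.
\end{example}

\begin{example}[The centroid is off the bisector]\label{ex:bis}
Let $F(x)=x\log x-x$ on $(0,\infty)$, and let $\PP$ be \emph{any} set of at least two points.
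The arithmetic mean $a$ exceeds the geometric mean $b$.
The function $E(q)=(q-a)\log(q/b)$ is strictly convex and is negative exactly on $(b,a)$.
Its minimizer $c\in(b,a)$ satisfies $\log(c/b)=a/c-1$.
Call this positive number $t$. Then $a=c(1+t)$ and $b=ce^{-t}$, so
\[
\D{a}{c}=c\int_0^t\log(1+s)\,ds,\qquad
\D{c}{b}=c\int_0^t(1-e^{-s})\,ds.
\]
Both integrands vanish at $0$, and their derivatives satisfy $1/(1+s)>e^{-s}$ for $s>0$.
Thus $\D{a}{c}>\D{c}{b}$, and $c\notin M$.
\end{example}

\begin{example}[The centroid is not unique]\label{ex:uni}
Let $F(x)=x^4/4+x^2/2$ on $\R$ and $\PP=\{-14,0,10,12\}$.
The gradients at these points are $-2758$, $0$, $1010$ and $1740$. Hence $a=2$, $b^*=-2$ and
\[
E(q)=(q-2)(q^3+q+2)=q^2(q-1)^2-4.
\]
Both $0$ and $1$ are symmetrized centroids.
\end{example}

Each example corresponds to one step of the argument in~\cite{NN07}.
The geodesic step uses a single projected point in two Pythagorean inequalities, which require different projections and different notions of convexity.
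The bisector step assumes that bringing two summands closer together lowers their sum.
The uniqueness step assumes that a convex function stays convex after composition with a monotone map.
Also, the bisection algorithm of \cite[Theorem~3.4]{NN07} never leaves the compact set $\Gamma$, so it cannot converge to the centroid of Example~\ref{ex:geo}.

\subsection{A corrected geometric characterization}

\begin{lemma}\label{lem:bounded}
For $p\in\X$ and $K\ge0$, both $q$ and $q^*$ are bounded on $\{q: J(p,q)\le K\}$.
\end{lemma}

\begin{proof}
Take a closed ball in $\X$ with center $p$ and radius $r>0$.
Let $\delta>0$ and $\Delta$ be the minimum and maximum of $\D{\cdot}{p}$ on its boundary sphere.
If $|q-p|\ge r$, convexity gives $\delta|q-p|/r\le\D{q}{p}\le K$.
For $x$ on the sphere, \eqref{eq:three} gives
$\ip{x-p}{q^*-p^*}\le\D{x}{p}+\D{p}{q}\le\Delta+K$.
Hence $r|q^*-p^*|\le\Delta+K$.
\end{proof}

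\begin{theorem}\label{thm:correct}
The symmetrized centroids are the minimizers of $\D{a}{q}+\D{q}{b}$. Moreover:
\begin{enumerate}
\item[(i)] If $F$ is of Legendre type, a symmetrized centroid exists.
\item[(ii)] For any fixed $p_2,\dots,p_n$ and Lebesgue-almost every $p_1$, there is at most one.
\item[(iii)] If $F$ is $C^2$, every symmetrized centroid $c$ satisfies
\begin{equation}\label{eq:tangent}
\nabla^2F(c)\,(c-a)=b^*-c^*.
\end{equation}
If in addition $A\circ\Phi$ is strictly convex for some diffeomorphism $\Phi$ from an open convex set onto $\X$, then any solution of \eqref{eq:tangent} is the unique symmetrized centroid.
\end{enumerate}
\end{theorem}

When the Hessian is invertible, \eqref{eq:tangent} is a tangency condition.
Parametrize by $[0,1]$ the straight segment from $a$ to $c$, and the geodesic from $c$ to $b$.
The first arrives at $c$ with velocity $c-a$, and the second leaves with velocity $\nabla^2F(c)^{-1}(b^*-c^*)$.
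\emph{At a centroid these two velocities agree.}

Part (ii), which is not used later, adapts the classical proof that nearest points in a closed set are unique almost everywhere.
It relies on two standard facts.
\emph{Alexandrov's theorem}, in the form given by Mignot~\cite{Mignot}: the gradient of a differentiable convex function on an open convex set is differentiable almost everywhere.
\emph{Stepanov's theorem} \cite[3.1.9]{Federer}: a real function $v$ on an open subset of $\R^d$ is differentiable at almost every point $p$ where $\limsup_{x\to p}|v(x)-v(p)|/|x-p|<\infty$.

\begin{proof}
The first sentence is Lemma~\ref{lem:reduce}.

(i) Along a minimizing sequence $(q_k)$, the values $J(p_1,q_k)\le nA(q_k)$ are bounded.
By Lemma~\ref{lem:bounded}, so are $q_k$ and $q_k^*$.
The sequence therefore has a cluster point, which is not on the boundary of $\X$. By continuity this point minimizes $A$.

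(ii) The case $n=1$ is trivial. Otherwise put
\[
R(q)=\sum_{i\ge2}J(p_i,q),\qquad v(p)=\inf_q\,[J(p,q)+R(q)].
\]
Let $p$ range over a closed ball $B\subset\X$.
Comparison with $q=p$ shows that the infimum may be restricted to $\{q:R(q)\le\max_BR\}$, where $q$ and $q^*$ are bounded by Lemma~\ref{lem:bounded}.
Since $J(p,q)=\ip{p-q}{p^*-q^*}$, there is a constant $L$ with
\[
|v(x)-v(p)|\le L\,(|x-p|+|x^*-p^*|)\qquad(x,p\in B).
\]
By the two facts above, $\nabla F$ and $v$ are both differentiable at almost every $p\in\X$.
Fix such a point $p_1=p$. Let $H$ be the derivative of $\nabla F$ there; monotonicity of $\nabla F$ gives $\ip{w}{Hw}\ge0$ for all $w$.
If $c$ is a centroid, the function $J(\cdot,c)+R(c)-v(\cdot)$ is nonnegative and vanishes at $p$, so
\[
\nabla v(p)=p^*-c^*+H^{T}(p-c).
\]
Two centroids thus satisfy $c_1^*-c_2^*+H^T(c_1-c_2)=0$.
Taking the inner product with $c_1-c_2$ gives $J(c_1,c_2)\le0$, so $c_1=c_2$.

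(iii) Equation \eqref{eq:tangent} says that $\nabla E(c)=0$, or equivalently $\nabla A(c)=0$.
Diffeomorphisms preserve critical points, and a critical point of a strictly convex function is its unique minimizer.
\end{proof}

Example~\ref{ex:uni} shows that ``almost every'' cannot be replaced by ``every'' in (ii).

\subsection{The generators for which the original claim holds}

Call two generators \emph{equivalent} if they differ by an invertible affine change of variables and the addition of an affine function.
These operations preserve divergences, centroids, $\Gamma$ and $M$.

\begin{theorem}\label{thm:class}
Let $F$ be $C^4$ with positive definite Hessian. The following are equivalent.
\begin{enumerate}
\item[(a)] The geodesic--bisector claim holds for every nonempty finite set $\PP\subset\X$.
\item[(b)] Every such set has a symmetrized centroid in $\Gamma\cap M$.
\item[(c)] $F$ is equivalent to a generator given on its domain by
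\[
\tfrac12|x|^2\qquad\text{or}\qquad-\kappa\log x_1+\tfrac12(x_2^2+\dots+x_d^2),\quad\kappa>0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b).

\medskip\noindent\textbf{(c) implies (a).}
If $F=\frac12|x|^2$, then $a=b$, $E(q)=|q-a|^2$ and $\Gamma=\{a\}\subset M$.
In the other case $a=(a_1,\bar y)$ and $b=(b_1,\bar y)$, where $a_1\ge b_1$ are an arithmetic and a harmonic mean.
So $\Gamma$ is the segment $[a,b]$, and
\[
E(q_1,y)=\kappa\,(a_1/q_1+q_1/b_1)+|y-\bar y|^2+\text{constant}.
\]
The unique minimizer is $(\sqrt{a_1b_1},\bar y)\in\Gamma$.
On $\Gamma$ we have $\D{a}{q}=\kappa h(a_1/q_1)$ and $\D{q}{b}=\kappa h(q_1/b_1)$, where $h(s)=s-1-\log s$ is strictly increasing on $[1,\infty)$.
These values agree exactly when $q_1=\sqrt{a_1b_1}$.

\medskip\noindent\textbf{(b) implies (c).}
Assume that $F$ is not quadratic.
We test (b) on sets with almost all of their points near one base point.

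\smallskip\noindent\emph{Step 1: test sets.}
Choose any base point in $\X$. Normalize by an equivalence so that it is $0$, with $\nabla F(0)=0$ and $\nabla^2F(0)=I$.
Put $g(x)=x-x^*$.
Fix $z_1,\dots,z_k\in\X$, with repetitions allowed, and let $u=\sum_ig(z_i)$.
For large $n$, choose $n$ distinct points: one within $n^{-2}$ of each $z_i$, and the other $n-k$ within $n^{-2}$ of $0$. Then
\[
a=\frac1n\sum_iz_i+O(n^{-2}),\qquad b^*=\frac1n\sum_iz_i^*+O(n^{-2}).
\]
Let $c$ be a centroid supplied by (b), and put $t=a-c$.
Since $c^*\in[a^*,b^*]$, we have $c^*=O(1/n)$. The inverse function theorem then gives $c=O(1/n)$, so $t=O(1/n)$.
Equation \eqref{eq:tangent} reads
\begin{equation}\label{eq:t}
c^*-b^*=\nabla^2F(c)\,t,
\end{equation}
and hence $c-b^*=t+O(n^{-2})$.
Adding $a-c=t$ gives $2t=a-b^*+O(n^{-2})$. Therefore
\begin{equation}\label{eq:limit}
c\to0\quad\text{and}\quad 2nt\to u\qquad\text{as }n\to\infty.
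\end{equation}

\smallskip\noindent\emph{Step 2: the geodesic condition leaves one nonquadratic coordinate.}
Choose the base point so that the cubic form $C(x)=\frac16\nabla^3F(0)[x,x,x]$ is nonzero.
Let $V$ be the linear span of $g(\X)$.

Since $c\in\Gamma$, the vectors $c^*-b^*$ and $a^*-c^*$ are linearly dependent. By \eqref{eq:t}, so are
\[
2n\,\nabla^2F(c)\,t\qquad\text{and}\qquad(2n)^2\big(\nabla F(c+t)-\nabla F(c)-\nabla^2F(c)\,t\big).
\]
By \eqref{eq:limit} and Taylor's formula, these tend to $u$ and $\nabla C(u)$. Hence $u\wedge\nabla C(u)=0$.
This polynomial identity holds on all positive integer combinations of a basis of $V$ chosen from $g(\X)$, so it holds on all of $V$.
In other words $\nabla C$ is radial on the unit sphere of $V$, and $C$ is locally constant on that sphere.

For every $x$ we have $\nabla C(x)=-\lim_{s\to0}s^{-2}g(sx)\in V$.
So $C$ is invariant under translations by $V^\perp$, and its restriction to $V$ is nonzero.
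An odd, nonzero, locally constant function cannot exist on a connected sphere. Hence $\dim V=1$.
Rotate so that $V$ is the first axis.
Then $\partial_jF=x_j$ throughout the convex set $\X$ for all $j\ge2$, which gives
\begin{equation}\label{eq:split}
F(x)=\varphi(x_1)+\tfrac12(x_2^2+\dots+x_d^2).
\end{equation}

\smallskip\noindent\emph{Step 3: the bisector condition forces a logarithm.}
Apply Step 1 at an arbitrary base point.
The normalization now needs only a translation, a rescaling of $x_1$ and an affine term, so it preserves the form \eqref{eq:split}.
As $F$ is not quadratic, we can choose $u\ne0$. Then $t\ne0$ for large $n$, and $t\to0$.
The points $a$, $b$ and $c\in\Gamma$ differ only in their first coordinates, so we treat them as real numbers.

Write $\varphi_k=\varphi^{(k)}(c)$, and let $\psi$ be the inverse function of $\varphi'$.
Its first three derivatives at $c^*$ are
\[
1/\varphi_2,\qquad-\varphi_3/\varphi_2^3,\qquad(3\varphi_3^2-\varphi_2\varphi_4)/\varphi_2^5.
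\]
We have $\D{c}{b}=\int_{c^*}^{b^*}(\psi(y)-c)\,dy$, and $b^*-c^*=-\varphi_2t$ by \eqref{eq:t}.
Taylor's formula, whose remainders are uniform for $c$ near $0$, gives
\begin{align*}
\D{a}{c}&=\frac{\varphi_2}{2}t^2+\frac{\varphi_3}{6}t^3+\frac{\varphi_4}{24}t^4+o(t^4),\\
\D{c}{b}&=\frac{\varphi_2}{2}t^2+\frac{\varphi_3}{6}t^3+\frac{3\varphi_3^2/\varphi_2-\varphi_4}{24}t^4+o(t^4).
\end{align*}
These are equal because $c\in M$.
Subtracting, dividing by $t^4$ and letting $n\to\infty$ yields
\[
2\varphi''\varphi^{(4)}=3(\varphi''')^2
\]
at the base point.
This equation is unaffected by the normalization, so it holds on the whole domain of $\varphi$.
It says that $(\varphi'')^{-1/2}$ has zero second derivative.
Thus $\varphi''(s)^{-1/2}=\alpha s+\beta$, with $\alpha\ne0$ because $F$ is not quadratic.
So $\varphi(s)=-\alpha^{-2}\log(\alpha s+\beta)$ up to an affine term, which proves (c).
\end{proof}

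We do not classify generators that are less smooth or have a singular Hessian.

\section{Applications to Kullback--Leibler centroids}\label{sec:app}

Let $F$ be the log-normalizer of a regular minimal exponential family with sufficient statistic $T$.
Then $F$ is smooth and of Legendre type, $J$ is the sum of the two Kullback--Leibler divergences, and $\nabla^2F[w,w]=\operatorname{Var}\ip{w}{T}>0$ for $w\ne0$~\cite{BN}.

Steps 1 and 2 above did not use the bisector.
Suppose that the family has dimension at least $2$ and that every finite set has a centroid on $\Gamma$.
Then $F$ is equivalent to a generator of the form \eqref{eq:split}, so $\operatorname{Var}\ip{w}{T}$ is a positive constant for some $w$.
Consequently \emph{the geodesic assertion fails in any family of dimension at least $2$ in which the covariance of $T$ can tend to zero.}

\subsection{Multinomial distributions}

For positive probability vectors, $J(p,q)=\sum_j(p_j-q_j)\log(p_j/q_j)$.
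The $j$th term has second derivative $1/q_j+p_j/q_j^2>0$ in $q_j$, so $A$ is strictly convex on the open simplex, as is well known~\cite{Nielsen13}.
By Theorem~\ref{thm:correct}, every input has exactly one centroid, and it is the only solution of \eqref{eq:tangent}.
The covariance of $T$ tends to zero at a vertex of the simplex.
With three or more outcomes, therefore, some inputs have their centroid off $\Gamma$.

\subsection{Multivariate normal distributions}

For $N=\mathcal N(\mu,\Sigma)$ and $N_i=\mathcal N(\mu_i,\Sigma_i)$ on $\R^m$, put $e=\mu-\mu_i$. Then
\[
2J(N_i,N)=\Tr(\Sigma^{-1}\Sigma_i)+e^T\Sigma_i^{-1}e+\Tr(\Sigma_i^{-1}\Sigma)+e^T\Sigma^{-1}e-2m.
\]
The first term is strictly convex in $\Sigma$: its second derivative in a symmetric direction $U\ne0$ is twice the squared Frobenius norm of $\Sigma^{-1/2}U\Sigma^{-1}\Sigma_i^{1/2}$.
The second term is strictly convex in $\mu$, and the third is linear.
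The fourth equals $\max_w(2w^Te-w^T\Sigma w)$, so it is jointly convex.
Hence $A$ is strictly convex in $(\mu,\Sigma)$.
Again every input has exactly one centroid, and it is the only solution of \eqref{eq:tangent}.
The covariance of $T$ tends to zero as $\Sigma\to0$ with $\mu$ fixed.
So for every $m\ge1$, some inputs have their centroid off $\Gamma$.

\appendix

\section{The geodesic gives no constant-factor approximation}\label{app}

\begin{theorem}
For $F(x)=-\sum_{j=1}^d\log x_j$ and two-point sets $\PP$, the ratio $\min_\Gamma A/\min_\X A$ is unbounded as $d$ grows.
\end{theorem}

\begin{proof}
Let $m\ge2$ be an integer and $d=m^2+1$.
For $\PP=\{(1,\dots,1),p\}$, the ratio $r_j=a_j/b_j=(1+p_j)^2/(4p_j)$ can take any value in $[1,\infty)$.
Choose $r_1=m^8$ and $r_j=m^4$ for $j\ge2$.
By \eqref{eq:burg}, $\min_\X A=\sum_j(2\sqrt{r_j}-2)<4m^4$.

At the point $q\in\Gamma$ with parameter $\lambda$, put $u_j=a_j/q_j=1-\lambda+\lambda r_j$. Then
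\[
A(q)=\sum_j(u_j+r_j/u_j)-2d.
\]
If $\lambda\ge m^{-3}$, then $u_1\ge m^5$.
Otherwise $u_j\le2m$ for all $j\ge2$, so $\sum_{j\ge2}r_j/u_j\ge m^5/2$.
In both cases $A(q)\ge m^5/2-2(m^2+1)$, and the ratio tends to infinity with $m$.
\end{proof}

\end{document}
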